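# Minimax Rates for Federated Nonlinear System Identification with Unknown Client Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose $M$ clients each observe $n$ transitions of a linearly parameterized nonlinear system, and their parameters differ by at most $\epsilon$. Tupe, Hartman, Varshney and Prakash bound the error of federated least squares by $O(\sqrt{\log M/(Mn)}+\epsilon)$. We show that in the same model the statistical term can be polynomially smaller. Our estimator is told neither $\epsilon$ nor the disturbance laws, and its guarantee allows a different law at every client. When the client laws lie within Kolmogorov distance $\nu$ of a uniform or truncated Gaussian law and have comparably sharp edges, its error is of order
$$\epsilon+\frac1{Mn}+\sqrt{\frac{\min\{\nu,1/n\}}{Mn}},$$
and no estimator does better. More generally, we determine the minimax rate in $M,n,\nu,\epsilon$, with no logarithmic gap, for every bounded symmetric log-concave reference law.

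## I. Introduction

A fleet of similar devices can often be described by one nonlinear feature map and slightly different parameter matrices. Federated system identification estimates a common matrix while the trajectories stay on the devices. For real-analytic features, Tupe et al. [1] state an error bound whose statistical term falls as $1/\sqrt M$, up to a logarithm.

Their model has bounded disturbances, and samples near the edge of a bounded support can be far more informative than least squares suggests. Using these samples across a fleet raises three difficulties. The edges are unknown and may differ between clients. Differences between the client parameters blur them further. Finally, local estimates from dependent data need not be unbiased, so averaging them need not reduce their error.

This paper makes three contributions.

- **A sharper error bound.** Theorem 1 replaces the noise level in [1, Theorem 1] by an information quantity with one pooled term and one term per client. It makes no shape assumption on the disturbance laws. The same estimator also satisfies a bound of the form given in [1], without the $\log M$.
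- **A matching lower bound.** Theorem 2 gives the minimax rate as a function of the mismatch $\nu$ between noise laws. For uniform noise, collaboration divides the best single-client error by $M$ when $\nu\le 1/(Mn)$, and by $\sqrt M$ when $\nu\ge1/n$.
- **A federated algorithm.** The estimator runs in polynomial time with logarithmically many stages. Clients transmit only sums and counts.

## II. Related Works

### A. System Identification

Simchowitz et al. [2] analyze least squares through a martingale small-ball condition, which Musavi et al. [3], [4] verify for analytic features. For one system, set-membership estimation has error $\tilde O(1/n)$ when a tight disturbance bound is known and the noise has enough mass near it [3]–[6]. The paper [5] also considers learning that bound. Zeng et al. [7] prove a $1/n$ lower bound for linear systems and show that least squares remains at $1/\sqrt n$.

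### B. Adaptation to Unknown Noise

Learning a score function and then taking a Newton step is classical [8], [9]. Gupta et al. [10] analyze smoothed scores in finite samples. Rates faster than $1/\sqrt n$ for an unknown law appear in [11], [12], and for regression with symmetric log-concave errors in [13]. Wang and Gao [14] attain the optimal location rate for such laws by expressing it through quantiles at many scales. Our information measure rests on the same idea, and the case $\nu=\epsilon=0$ of Theorem 2 is a dynamical counterpart of these results.

Those rates concern a single error law. Here the number of unknown laws grows with $M$, as in the problem of Neyman and Scott [15]. To prevent bias from accumulating, we use the online decorrelation weights of Deshpande et al. [16] and center them with later samples, in the spirit of [17].

### C. Federated System Identification

FedSysID [18] treats linear systems, and [1] treats analytic features. Both bounds add a heterogeneity term to a $1/\sqrt{Mn}$ term. Personalized methods [19], [20] reduce the heterogeneity term by returning one model per client, with statistical terms of root-sample-size order. We keep the single global model of [1]. To our knowledge, the effect of client-specific noise laws on the optimal rate has not been determined before.

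## III. Identification with Unknown Client Noise

### A. Preliminaries

Client $i\in[M]$ runs $x_{t+1}=\theta_i\phi(x_t,u_t)+w_t$, where $\theta_i\in\mathbb R^{n_x\times n_\phi}$ is unknown. It records $N_i$ trajectories of length $T\ge2$. We number its $n_i=N_iT$ transitions consecutively and write them as
$$x^+_{it}=\theta_i\phi_{it}+w_{it},\qquad t=1,\dots,n_i .$$
After discarding at most two transitions, $n_i=3m_i$, and we split the data into three consecutive blocks of length $m_i$. Let $N=\sum_in_i$. Initial states, inputs and disturbances are mutually independent, within and across clients. Norms are Euclidean or spectral, and $c,C$ denote positive absolute constants.

We use the assumptions of [1]. Linear independence and boundedness are spelled out as in [3], from which [1] takes its model.

- **Assumption 1.** The components of $\phi$ are real-analytic and linearly independent.
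- **Assumption 2.** At each client the disturbances are i.i.d., bounded and centered. Their law is semi-continuous, meaning that no Lebesgue-null set has probability one.
- **Assumption 3.** The inputs have the same properties.
- **Assumption 4.** Each system is locally input-to-state stable at the origin, for these signals and initial states. We need only two consequences: $\theta_i\phi(0,0)=0$, and $\|\phi_{it}\|\le b$ for a constant $b$.
- **Assumption 5.** $\|\theta_i-\theta_{i'}\|\le\epsilon$ for all $i,i'$.

We may take $\phi(0,0)=0$. Otherwise, let the columns of $U$ be an orthonormal basis of $\phi(0,0)^\perp$. Then $\theta_i=\theta_iUU^\top$, and passing to $U^\top\phi$ and $\theta_iU$ preserves the assumptions and all errors.

Let $\sigma$ be a common sub-Gaussian parameter of the vectors $w_{it}$. Let $P_{ij}$ be the law of coordinate $j$ of $w_{it}$, and let $\bar P_j=\sum_i(n_i/N)P_{ij}$.

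**Definition 1 (Edge information).** Let $P$ be a law on $\mathbb R$ with quantile function $Q$, and let $\check P$ be its reflection about zero. Set
$$d_P(v)=\inf_{v<v'\le1/2}\frac{v'}{Q(v')-Q(v)},\qquad I(P,\tau)=\int_\tau^{1/20}\frac{d_P(v)^2+d_{\check P}(v)^2}{v^2}\,dv ,$$
where division by zero gives $\infty$.

The function $d_P$ is nondecreasing and plays the role of the density at quantile $v$. For $\tau\le1/40$, Chebyshev's inequality gives $I(P,\tau)\ge c/\operatorname{Var}(P)$. For a uniform law, $I(P,\tau)$ grows like $1/\tau$.

### B. Convergence Rate

All proofs are in the Appendix. Let $\mathcal F_{it}$ contain the history of client $i$ through the state and input of transition $t$. Thus $w_{it}$ is independent of $\mathcal F_{it}$. We first show that the features remain exciting when a constant is appended.

**Lemma 1 (Excitation).** Let $\xi_{it}=(\phi_{it},b)$. There are $\bar s,\bar p>0$ such that
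$$\Pr\big(|\omega^\top\xi_{it}|\ge\bar s\mid\mathcal F_{i,t-1}\big)\ge\bar p$$
for every $\mathcal F_{i,t-1}$-measurable unit vector $\omega$, whenever $t$ is not the first transition of a trajectory.

Let $s_\phi\ge\bar s$ and $p_\phi\ge\bar p$ be corresponding constants for $\phi_{it}$ alone, as in [1]. Fix $\delta\in(0,1)$ and a number of stages $R\ge1$. Put
$$\lambda=p_\phi s_\phi^2,\quad \bar\lambda=\bar p\bar s^2,\quad \kappa=b/\sqrt{\bar\lambda},\quad L=n_\phi+\log(n_x/\delta),\quad \Gamma=\lceil A\kappa^4L\rceil .$$
We use two sample-size conditions, each imposed on every client:
$$n_i\ge 72b^2/\lambda+(24/p_\phi)\big(2n_\phi+\log(M/\delta)\big),\tag{1}$$
$$n_i\ge A_1\kappa^4\big(L+\log M+\log^2R\big).\tag{2}$$
Here $A$, and then $A_1$, are sufficiently large absolute constants. Since $\bar s\le b$, we have $\kappa^2\ge1/\bar p$, so (2) implies (1).

The next result provides regression weights that do not depend on future noise.

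**Proposition 1 (Weights).** Let $\xi_1,\dots,\xi_m\in\mathbb R^d$ be adapted, with $\|\xi_t\|\le B$. Suppose the inequality of Lemma 1 holds with constants $(s,p)$ at a fixed set of at least $m/3$ indices. Let $\gamma=72/(mps^2)$ and assume $\gamma B^2\le1$. Define
$$\Pi_0=I,\qquad z_t=m\gamma\,\Pi_{t-1}\xi_t,\qquad \Pi_t=\Pi_{t-1}-z_t\xi_t^\top/m .$$
Then $\|z_t\|\le72B/(ps^2)$ and $\sum_tz_tz_t^\top\preceq 72mI/(ps^2)$. With probability at least $1-5^de^{-pm/24}$, also $\|m^{-1}\sum_tz_t\xi_t^\top-I\|\le1/200$.

Client $i$ applies this recursion to $\xi_{it}$ on its second block and calls the first $n_\phi$ coordinates of the result $z_{it}$. On the third block, it sets every $z_{it}$ equal to minus the average of these vectors. Under (2), with sums over both blocks,
$$\sum_tz_{it}=0,\qquad \|z_{it}\|\le\frac{102\,b}{\bar\lambda},\qquad \sum_tz_{it}z_{it}^\top\preceq\frac{144\,m_i}{\bar\lambda}I .\tag{3}$$
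Moreover, with probability at least $1-\delta$,
$$\Big\|m_i^{-1}\sum_tz_{it}\phi_{it}^\top-I\Big\|\le0.01\quad\text{for all }i .\tag{4}$$
Appendix B verifies both claims. Because the weights sum to zero, the unknown mean of a client's score will cancel exactly.

The first block is used to learn the scores.

**Definition 2 (Scores).** Take a list of $m\ge8\Gamma$ numbers and a resolution $h>0$. Let $q_k$ be the $k$th smallest number. Let $\mathcal K^+=\{\Gamma,2\Gamma,4\Gamma,\dots\}\cap[1,m/4]$, and let $\mathcal K$ be $\mathcal K^+$ without its largest element. Define
$$\rho_k=\max_{l\in\mathcal K^+,\,l>k}\frac kl(q_l-q_k),\qquad \ell(x)=h+\min_{k\in\mathcal K}\big(\rho_k+|x-q_k|\big).$$
The *lower score* of the list is $\psi(x)=-\int_x^\infty\ell(y)^{-2}dy$. Its *upper score* is $x\mapsto-\psi_-(-x)$, where $\psi_-$ is the lower score of the negated list.

Fix a row $j$. Let $\psi_i^\circ$ be the sum of four scores built from coordinate $j$ of the first-block disturbances: the lower and upper scores of client $i$'s list, and those of the list pooled over all clients. These ideal scores are used only in the analysis. Write $\mathbb E_i$ for integration against $P_{ij}$ with the score held fixed, and put
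$$J_i=\mathbb E_i(\psi_i^\circ)',\qquad \mathcal J=\sum_im_iJ_i .$$

Counting both signs, there are $2(M+1)$ lists. For a list of size $m$ whose entries have average law $P$, let $g_k=k/\big(m\,d_P(0.8k/m)\big)$. Define the deterministic function
$$H_j(h)=\sum_{\text{lists}}\ \sum_{k\in\mathcal K}k\min\{1,h/g_k\}^2 .$$

Since $\Gamma$ does not grow with $M$, some clients in a large fleet will learn poor scores. The next result controls their combined effect, which avoids a factor $\log M$.

**Proposition 2 (Signal and variance).** Under (2), with probability at least $1-\delta$, the following hold for all rows $j$ and all $h>0$:
$$h^2\mathcal J\ge cH_j(h),\qquad \sum_im_i\mathbb E_i(\psi_i^\circ)^2+\Gamma\max_i\|\psi_i^\circ\|_\infty^2\le C\mathcal J .\tag{5}$$
The constants in (5) do not depend on $A$ or $A_1$.

We now define one update of a candidate $\vartheta\in\mathbb R^{n_\phi}$ for row $j$, at radius $r$. Let $K=3\cdot10^4$ and $h=K\kappa br$. Form the residuals $e_{it}=(x^+_{it})_j-\vartheta^\top\phi_{it}$. Build $\psi_i$ as $\psi_i^\circ$ was built, but from the first-block residuals, with each $q_k$ rounded down to a multiple of $br$. Set
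$$S=\sum_i\sum_{t>m_i}z_{it}\psi_i(e_{it}),\qquad D=\sum_i\sum_{m_i<t\le2m_i}\psi_i'(e_{it}).\tag{6}$$
Candidates lie on the lattice $\Lambda_r=\frac r{2\sqrt{n_\phi}}\mathbb Z^{n_\phi}$, whose covering radius is $r/4$.

**Proposition 3 (One stage).** Assume (2), and suppose $H_j(h)\ge\zeta^2\Gamma$ for some $\zeta\ge1$. Outside an event of probability at most $e^{-\zeta L}/8$, (4) and (5) imply the following. Every $\vartheta\in\Lambda_r$ that is within $r$ of row $j$ of each $\theta_i$ satisfies
$$\|\vartheta+S/D-\bar\vartheta\|\le0.06\,r ,$$
where $\bar\vartheta$ is a convex combination of those rows.

Algorithm 1 below repeats this update while halving $r$, starting from
$$r_0=144\,\sigma\sqrt{\frac{n_x+n_\phi+\log(1/\delta)}{\lambda N}} .$$

**Theorem 1 (Finite-sample error).** Let Assumptions 1–5 hold, and let $\hat\theta$ be the output of Algorithm 1.

(a) Under (1), with probability at least $1-2\delta$,
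$$\max_i\|\hat\theta-\theta_i\|\le72\,\sigma\sqrt{\frac{n_x+n_\phi+\log(1/\delta)}{\lambda N}}+1.02\,\epsilon .$$

(b) Under (2), with probability at least $1-5\delta$, the bound in (a) holds and also
$$\max_i\|\hat\theta-\theta_i\|\le C\sqrt{\frac L{\bar\lambda}\sum_{j=1}^{n_x}\frac1{\mathcal I_j}}+C\sqrt{n_x}\,\big(\epsilon+2^{-R}r_0\big),$$
where
$$\mathcal I_j=N\,I\Big(\bar P_j,\frac{2\Gamma}N\Big)+\sum_{i=1}^Mn_i\,I\Big(P_{ij},\frac{2\Gamma}{n_i}\Big).$$

**Remark 1.** The bound stated in [1] is
$$\frac{8\sigma}{s_\phi^2}\sqrt{\frac{n_x+n_\phi+\log(2M/\delta)}N}+\Big(\frac{b^2}{s_\phi^2}+\frac12\Big)\epsilon .$$
Its proof replaces $p_\phi$ by one, whereas we retain that factor. Part (a) removes $\log M$ and makes the coefficient of $\epsilon$ absolute. Up to constants, (1) is the sample-size condition of [1, Proposition 1] with the added term $b^2/\lambda$.

**Remark 2.** Part (b) is the main improvement. We always have $\mathcal I_j\ge c\sum_in_i/\operatorname{Var}(P_{ij})$, and $\mathcal I_j$ can be of order $N^2$. Its first term measures edges shared by the fleet, and its second measures edges specific to each client. With $R=\lceil\log_2N\rceil$, the term $2^{-R}r_0$ is $O(N^{-3/2})$.

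### C. The Algorithm

**Algorithm 1.** The inputs are $b$, $\sigma$, the excitation constants, $\delta$ and $R$.

1. Each client applies Proposition 1 to all its $\phi_{it}$, with constants $(s_\phi,p_\phi)$, and obtains weights $z^0_{it}$. From the clients' sums, the server forms
$$\theta^0=\Big(\sum_{i,t}x^+_{it}(z^0_{it})^\top\Big)\Big(\sum_{i,t}\phi_{it}(z^0_{it})^\top\Big)^{\dagger}.$$
If (2) fails, return $\theta^0$.
2. For each row $j$, let $\vartheta$ be a point of $\Lambda_{r_0}$ nearest to row $j$ of $\theta^0$. For $r=r_0,r_0/2,\dots,2^{1-R}r_0$:
   - The server broadcasts $\vartheta$. It finds the rounded pooled order statistics by bisection on client counts, and broadcasts them.
   - Each client sends its contribution to $S$ and $D$ in (6).
   - The server shortens $S/D$ to length at most $2r$, adds it to $\vartheta$, and rounds to $\Lambda_{r/2}$.
3. Collect the final rows into $\tilde\theta$. Return the point on the segment from $\theta^0$ to $\tilde\theta$ at distance $\min\{r_0/4,\|\tilde\theta-\theta^0\|\}$ from $\theta^0$.

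Residuals move by $O(br)$ between stages, so every stage after the first needs $O(1)$ rounds of bisection. The scores have closed forms because $\ell$ is piecewise linear. No stopping rule is needed: once $r$ falls below the attainable accuracy, the remaining steps have total length $O(r)$.

### D. Optimality

Let $n_i=n$ for all $i$. Fix a symmetric log-concave law $P$ with a density and bounded support. Let $\mathcal C(P,\nu)$ consist of the laws $P'$ such that

- the distribution functions of $P'$ and $P$ differ by at most $\nu$ everywhere, and
- $I(P',\tau)\ge I(P,\tau)/16$ for all $\tau\in(0,1/20)$.

Thus $\nu$ measures heterogeneity of the noise, as $\epsilon$ does for the dynamics. Put
$$\tau_*=\min\Big\{\max\Big\{\nu,\frac1{Mn}\Big\},\frac1n\Big\},\qquad \mathcal E=\frac1{b\sqrt{Mn\,I(P,\tau_*)}} .$$

**Theorem 2 (Minimax rate).**

(a) Suppose Assumptions 1–5 and (2) hold, and every $P_{ij}$ lies in $\mathcal C(P,\nu)$. With probability at least $1-5\delta$, Algorithm 1 satisfies
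$$\max_i\|\hat\theta-\theta_i\|\le C\sqrt{n_x}\,\big(\kappa^3L\,\mathcal E+\epsilon+2^{-R}r_0\big).$$

(b) Fix $\phi$, an input law and an initial-state law, with Assumptions 1 and 3 in force. Suppose Assumption 4 holds with a common $b$ for all parameters in a ball of radius $\varrho$ and all disturbances in $(\operatorname{supp}P)^{n_x}$. Let $n\ge40$ and $M\ge2$. For every estimator there is a fleet with parameters in this ball, satisfying Assumptions 1–5 and with all $P_{ij}\in\mathcal C(P,\nu)$, for which
$$\Pr\Big(\max_i\|\hat\theta-\theta_i\|\ge c\min\{\varrho,\ \mathcal E+\epsilon\}\Big)\ge\frac13 .$$
This holds even if the estimator sees all raw data and knows $P,\nu,\epsilon$. The excitation constants of these fleets can be chosen independently of $M,n,\nu,\epsilon$.

The stability hypothesis in (b) holds, for example, for the model $x_{t+1}=\theta'\sin x_t+\theta''u_t+w_t$ used in [1], near any parameter with $\|\theta'\|<1$.

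## IV. Examples

Here the dimensions, excitation constants and $\delta$ are fixed, and $R=\lceil\log_2N\rceil$.

Suppose the density of $P$ is comparable to $x^{\alpha-1}$ at small distance $x$ from the edge of its support. Then $d_P(v)\asymp v^{1-1/\alpha}$ by (9) in the Appendix. Theorem 2 shows that the minimax error is of order $\epsilon$ plus the following term.

| Reference law | $\nu\le\frac1{Mn}$ | $\frac1{Mn}<\nu<\frac1n$ | $\nu\ge\frac1n$ |
|---|---|---|---|
| $\alpha=1$ (uniform, truncated Gaussian) | $\frac1{Mn}$ | $\sqrt{\frac\nu{Mn}}$ | $\frac1{n\sqrt M}$ |
| $1<\alpha<2$ | $(Mn)^{-1/\alpha}$ | $\frac{\nu^{1/\alpha-1/2}}{\sqrt{Mn}}$ | $\frac{n^{-1/\alpha}}{\sqrt M}$ |
| $\alpha=2$ (triangular) | $\frac1{\sqrt{Mn\log(Mn)}}$ | $\frac1{\sqrt{Mn\log(1/\nu)}}$ | $\frac1{\sqrt{Mn\log n}}$ |
| $\alpha>2$ | $\frac1{\sqrt{Mn}}$ | $\frac1{\sqrt{Mn}}$ | $\frac1{\sqrt{Mn}}$ |

The bound of [1] gives $\sqrt{\log M/(Mn)}$ in every cell.

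Theorem 1 also applies without symmetry, log-concavity or a reference law. Suppose each $P_{ij}$ puts mass at least $x/\varsigma$ within distance $x$ of its left endpoint, for all $x\le\varsigma$. Then $d_{P_{ij}}\ge1/\varsigma$, and the error is $O\big((\sum_in_i^2)^{-1/2}+\epsilon\big)$. If the endpoints agree across clients, $\bar P_j$ has the same property. The error is then $O(1/N+\epsilon)$, however different the laws are elsewhere.

## V. Conclusion

With bounded disturbances, the value of collaboration depends on how sharp the noise edges are and how closely clients share them. One federated algorithm attains the optimal dependence on $M,n,\nu,\epsilon$ for every bounded symmetric log-concave reference law, without knowing the law, $\nu$ or $\epsilon$.

The two bounds of Theorem 2 differ by a factor $C\sqrt{n_x}\kappa^3L$, so we do not claim optimal dependence on dimension or excitation. Unlike least squares, the algorithm needs bounds on the model constants, and the faster rate needs the larger sample size (2). The numerical constants are not tuned, and we report no experiments.

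## References

[1] O. Tupe, M. Hartman, L. R. Varshney and S. Prakash, "Federated nonlinear system identification," arXiv:2508.15025, 2025.

[2] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," COLT, 2018.

[3] N. Musavi, Z. Guo, G. Dullerud and Y. Li, "Identification of analytic nonlinear dynamical systems with non-asymptotic guarantees," NeurIPS, 2024.

[4] N. Musavi, Z. Guo, G. Dullerud and Y. Li, "Finite sample identification of analytic nonlinear systems," arXiv:2608.29908, 2026.

[5] Y. Li, J. Yu, L. Conger, T. Kargin and A. Wierman, "Learning the uncertainty sets of linear control systems via set membership: A non-asymptotic analysis," ICML, 2024.

[6] H. Yi, C. Lu and J. Yu, "Achieving $\tilde O(1/\epsilon)$ sample complexity for bilinear systems identification under bounded noises," arXiv:2603.20819, 2026.

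[7] X. Zeng, J. Yu and N. Ozay, "System identification under bounded noise: Optimal rates beyond least squares," arXiv:2503.16817, 2025.

[8] C. J. Stone, "Adaptive maximum likelihood estimators of a location parameter," *Ann. Statist.*, 1975.

[9] P. J. Bickel, "On adaptive estimation," *Ann. Statist.*, 1982.

[10] S. Gupta, J. C. H. Lee and E. Price, "Finite-sample symmetric mean estimation with Fisher information rate," COLT, 2023.

[11] Y.-C. Kao, M. Xu and C.-H. Zhang, "Choosing the $p$ in $L_p$ loss: Adaptive rates for symmetric mean estimation," COLT, 2024.

[12] S. Compton and G. Valiant, "Attainability of two-point testing rates for finite-sample location estimation," arXiv:2502.05730, 2025.

[13] S. Compton and T. Schramm, "Algorithms for adaptive and heteroskedastic linear regression at the computational threshold," arXiv:2608.18402, 2026.

[14] Q. Wang and C. Gao, "Instance-optimal adaptive location estimation via multiscale mid-summaries," arXiv:2609.20749, 2026.

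[15] J. Neyman and E. L. Scott, "Consistent estimates based on partially consistent observations," *Econometrica*, 1948.

[16] Y. Deshpande, L. Mackey, V. Syrgkanis and M. Taddy, "Accurate inference for adaptive linear models," ICML, 2018.

[17] M. Arellano and O. Bover, "Another look at the instrumental variable estimation of error-components models," *J. Econometrics*, 1995.

[18] H. Wang, L. F. Toso and J. Anderson, "FedSysID: A federated approach to sample-efficient system identification," L4DC, 2023.

[19] Y. Duan and K. Wang, "Adaptive and robust multi-task learning," arXiv:2202.05250, 2022.

[20] S.-J. Kim, "Multi-task linear regression without eigenvalue lower bounds: Adaptivity, robustness, and safety," arXiv:2605.17126, 2026.

[21] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, 1975.

## Appendix

### A. Proof of Lemma 1

Since $\phi(0,0)=0$, the components of $\xi=(\phi,b)$ are linearly independent. For a unit vector $\omega$ and any $y$, the analytic function $(w,u)\mapsto\omega^\top\xi(y+w,u)$ is therefore not identically zero, and its zero set is Lebesgue-null. The law of $(w,u)$ is a product of two laws with nonzero absolutely continuous parts. Hence $\mathbb E(\omega^\top\xi(y+w,u))^2>0$.

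This expectation is continuous in $(\omega,y)$. It thus has a positive minimum $\mu$ over clients $i$, unit vectors $\omega$ and $\|y\|\le b\|\theta_i\|$. The square is at most $2b^2$, so it is at least $\mu/2$ with probability at least $\mu/(4b^2)$. Conditioning on $\mathcal F_{i,t-1}$ and taking $y=\theta_i\phi_{i,t-1}$ proves the claim. This is the argument of [3], applied to the augmented features. ∎

### B. Proof of Proposition 1 and of (3)–(4)

We have $\Pi_t=\Pi_{t-1}(I-\gamma\xi_t\xi_t^\top)$ and $\gamma\|\xi_t\|^2\le1$. Therefore
$$\Pi_t\Pi_t^\top\preceq\Pi_{t-1}\Pi_{t-1}^\top-\gamma\,\Pi_{t-1}\xi_t\xi_t^\top\Pi_{t-1}^\top .$$
This gives $\|\Pi_t\|\le1$. Summing gives $\sum_tz_tz_t^\top\preceq m^2\gamma I$. Both deterministic bounds follow.

Fix a unit vector $\omega$, and let $\omega_{t-1}$ be the direction of $\Pi_{t-1}^\top\omega$, chosen arbitrarily if that vector vanishes. The same inequality gives
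$$\|\Pi_m^\top\omega\|^2\le\exp\Big(-\gamma\sum_t(\omega_{t-1}^\top\xi_t)^2\Big).$$
The number of indices with $|\omega_{t-1}^\top\xi_t|\ge s$ stochastically dominates a binomial variable of mean at least $pm/3$. It is at least $pm/6$ except with probability $e^{-pm/24}$, and then $\|\Pi_m^\top\omega\|\le e^{-6}$. A $1/2$-net of size at most $5^d$ gives $\|\Pi_m\|\le2e^{-6}<1/200$. Since $\sum_tz_t\xi_t^\top=m(I-\Pi_m)$, the proposition follows.

As $T\ge2$, any $m\ge2$ consecutive transitions include at least $m/3$ to which Lemma 1 applies. Taking $B=\sqrt2\,b$, and using Jensen's inequality on the third block, gives (3). If $\bar\phi_i$ is the average feature vector on the third block, then
$$m_i^{-1}\sum_tz_{it}\phi_{it}^\top=[\,I\ \ 0\,]\,(I-\Pi_{m_i})\,[\,I\ \ -\bar\phi_i/b\,]^\top .$$
This differs from $I$ by at most $\sqrt2\|\Pi_{m_i}\|$. A union bound and (2) give (4). ∎

### C. Proof of Proposition 2

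It suffices to prove (5) separately for the pooled lower score and for the family of local lower scores, each with its own part of $\mathcal J$ and $H_j$. Reflection then handles upper scores. Derivatives add, and the square of a sum of four terms is at most four times the sum of their squares.

*Step 1: one list.* Consider a list of size $m$, with average law $P$ and quantile function $Q$. Call rank $k$ *regular* if
$$Q(0.8k/m)\le q_k\le Q(1.2k/m).$$
Suppose all ranks $k\ge k_*$ in $\mathcal K^+$ are regular, where $k_*\in\mathcal K$. Sums below run over $\mathcal K$, and $\mathbb E$ integrates against $P$. Put
$$\alpha_k=\frac1{h+\rho_k},\qquad X=\sum_{k\ge k_*}k\alpha_k^2,\qquad Y=(k_*/\Gamma)^2\,k_*\alpha_{k_*}^2 .$$
We claim that
$$c\sum_{k\ge k_*}k\min\{1,h/g_k\}^2\le h^2X,\qquad X\le Cm\mathbb E\psi',\qquad m\mathbb E\psi^2+\Gamma\|\psi\|_\infty^2\le C(m\mathbb E\psi'+Y).\tag{7}$$

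For $k\ge k_*$, regularity and Definition 1 give $\rho_k\le1.2g_k$. This proves the first inequality.

For such $k$ and $v\in[1.2k/m,1.6k/m]$, we have $q_k\le Q(v)\le q_{2k}\le q_k+2\rho_k$. Hence $\psi'(Q(v))\ge\alpha_k^2/9$. Integrating over these disjoint intervals proves the second inequality.

For the third, let $y\ge x$. If $q_k\le x$, then $h+\rho_k+|y-q_k|\ge\ell(x)+y-x$. Consequently
$$\ell(y)^{-2}\le(\ell(x)+y-x)^{-2}+\sum_{k:\,q_k>x}(h+\rho_k+|y-q_k|)^{-2}.$$
Integrating in $y$, and letting $x\to-\infty$ for the second bound, gives
$$|\psi(x)|\le\sqrt{\psi'(x)}+2\sum_k\alpha_k\mathbf 1\{x<q_k\},\qquad \|\psi\|_\infty\le2\sum_k\alpha_k .$$

For $k\ge k_*$ we have $P(w<q_k)\le1.2k/m$. The matrix $\min(k,l)/\sqrt{kl}$ on dyadic ranks has row sums below $6$. This and Cauchy–Schwarz give
$$m\mathbb E\Big(\sum_{k\ge k_*}\alpha_k\mathbf 1\{w<q_k\}\Big)^2\le8X,\qquad \Gamma\Big(\sum_{k\ge k_*}\alpha_k\Big)^2\le2X .$$
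By definition, $\rho_k/k$ is nonincreasing in $k$. So for $k<k_*$ we have $\alpha_k\le(k_*/k)\alpha_{k_*}$ and $q_k\le q_{k_*}$. These ranks have total weight at most $2(k_*/\Gamma)\alpha_{k_*}$, and the two corresponding expressions for them are at most $CY$. This proves (7).

*Step 2: the pooled list.* The number of entries at most $Q(1.2k/m)$ has mean at least $1.2k$. The number strictly below $Q(0.8k/m)$ has mean at most $0.8k$. The entries are independent, so Chernoff's bound makes rank $k$ regular except with probability $2e^{-ck}$.

With probability at least $1-Ce^{-c\Gamma}$ we may thus take $k_*=\Gamma$, and then $Y\le X$. Since $\sum_im_i\mathbb E_i$ is $N/3$ times integration against $\bar P_j$, (7) gives the claim.

*Step 3: the local lists.* We use the following fact. If $B_1,B_2,\dots$ are finitely many independent events of probability at most $p$, then with probability at least $1-p/\beta$,
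$$\sum_ia_i\mathbf 1_{B_i}\le\beta\sum_ia_i\quad\text{for all }a_1\ge a_2\ge\dots\ge0 .\tag{8}$$
To see this, dominate the indicators by i.i.d. Bernoulli$(p)$ variables. Their running averages form a reverse martingale, so by Doob's inequality all of them are at most $\beta$ with the stated probability. Summation by parts gives (8).

Represent client $i$'s list by applying its quantile function to independent uniform variables, and let $U_{ik}$ be the $k$th smallest of these. Call rank $k$ *typical* for $i$ if
$$|m_iU_{ik}/k-1|\le\eta_k,\qquad \eta_k=\tfrac1{10}\big(1+(\Gamma/k)^{1/4}\big).$$
Typical ranks are regular, and rank $k$ is atypical with probability at most $2e^{-ck}$. Let $\mathcal G_k$ be the set of clients for which $k\in\mathcal K$ and all ranks $l\ge k$ in $\mathcal K^+$ are typical.

Except with probability $4Me^{-c\min_in_i}$, the two largest ranks of every client are typical. We can then apply Step 1 to client $i$ with $k_*=\min\{k:i\in\mathcal G_k\}$. Denote the resulting quantities by $X_i,Y_i$.

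For each $k$, order the clients with $k\in\mathcal K$ by increasing $g_{ik}$. The events $\{i\notin\mathcal G_k\}$ are independent and have probability at most $Ce^{-ck}$. Apply (8) with $\beta=1/2$. Except with total probability $Ce^{-c\Gamma}$, the clients in $\mathcal G_k$ carry at least half of $\sum_i\min\{1,h/g_{ik}\}^2$, for all $k$ and $h$. With (7), this proves the first part of (5).

For the second part, fix $k\ge2\Gamma$ and condition on all $U_{il}$ with $l\ge k$. This determines $\mathcal G_k$ and the numbers $\rho_{ik}$. The ratios $U_{i,k/2}/U_{ik}$ are conditionally independent, and each is distributed as the median of $k-1$ uniform variables. Since $\eta_{k/2}-\eta_k\ge c(\Gamma/k)^{1/4}$, Hoeffding's inequality shows that a client in $\mathcal G_k$ is atypical at $k/2$ with conditional probability at most $2e^{-c\sqrt{k\Gamma}}$.

Order $\mathcal G_k$ by increasing $\rho_{ik}$ and apply (8) with $\beta=(\Gamma/k)^2$. This gives
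$$(k/\Gamma)^2\sum_{i\in\mathcal G_k\setminus\mathcal G_{k/2}}\alpha_{ik}^2\le\sum_{i\in\mathcal G_k}\alpha_{ik}^2\qquad\text{for all }h>0 .$$
The failure probabilities sum to at most $\sum_k2(k/\Gamma)^2e^{-c\sqrt{k\Gamma}}\le Ce^{-c\Gamma}$. Multiply by $k$, sum over $k\ge2\Gamma$, and add the rank-$\Gamma$ terms of the clients with $k_*=\Gamma$. The result is $\sum_iY_i\le\sum_iX_i$. Summing (7) over clients now proves the second part of (5).

Over all rows and both signs, the failure probability is at most $Cn_x(e^{-c\Gamma}+Me^{-c\min_in_i})$. This is at most $\delta$ for large $A$ and $A_1$. ∎

### D. Proof of Proposition 3

Condition on first blocks for which (5) holds. In this proof, $w_{it}$ denotes coordinate $j$ of the disturbance, and $\vartheta_i$ denotes row $j$ of $\theta_i$. By a volume comparison, at most $11^{n_\phi}$ lattice points satisfy the hypothesis. Fix one of them, $\vartheta$. Its scores $\psi_i$ are now deterministic.

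*Comparison with the ideal scores.* We have $e_{it}=w_{it}+a_{it}$, where $a_{it}=(\vartheta_i-\vartheta)^\top\phi_{it}$ and $|a_{it}|\le br$. Each rounded order statistic is within $2br$ of its ideal value, and so is each $\rho_k$. For $|a|\le br$, the actual $\ell(x+a)$ therefore differs from the ideal $\ell(x)\ge h$ by at most $5br$. Hence
$$\Big|\frac{\psi_i'(x+a)}{(\psi_i^\circ)'(x)}-1\Big|\le\eta:=\frac{15}{K\kappa}\qquad\text{for all }x\text{ and }|a|\le br .$$

Let $\mu_i(a)=\mathbb E_i\psi_i(w+a)$. Integrating the last bound gives
$$|\mu_i(a)-\mu_i(0)-J_ia|\le\eta J_ibr .$$
It also gives $|\psi_i(x+a)-\psi_i(x'+a)|\le2|\psi_i^\circ(x)-\psi_i^\circ(x')|$. Thus $\psi_i(w+a)-\mu_i(a)$ has variance at most $4\mathbb E_i(\psi_i^\circ)^2$ and magnitude at most $4\|\psi_i^\circ\|_\infty$.

*Drift.* Write $S=\sum_{i,t}z_{it}\mu_i(a_{it})+S'$. The terms $\mu_i(0)$ cancel by (3). By (4), the linear term of client $i$ is within $0.01m_iJ_ir$ of $m_iJ_i(\vartheta_i-\vartheta)$. By (3) and Cauchy–Schwarz, its remainder has norm at most
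$$\sqrt{144m_i/\bar\lambda}\,\sqrt{2m_i}\;\eta J_ibr\le0.01\,m_iJ_ir .$$
With $\bar\vartheta=\sum_im_iJ_i\vartheta_i/\mathcal J$, we obtain $\|S-S'-\mathcal J(\bar\vartheta-\vartheta)\|\le0.02\,r\mathcal J$.

*Fluctuation.* Order the terms of $S'$ by client and then by time. Since $z_{it}$ and $a_{it}$ are $\mathcal F_{it}$-measurable, $\omega^\top S'$ is a martingale sum for every fixed unit vector $\omega$. This step does not condition on (4). By (3) and (5), its predictable variation is at most $V_0=C\mathcal J/\bar\lambda$, and its increments are bounded by
$$B_0=C(b/\bar\lambda)\sqrt{\mathcal J/\Gamma}\le C\sqrt{\mathcal J/(\bar\lambda L)} .$$
Freedman's inequality [21] states that such a sum exceeds $\sqrt{2V_0x}+B_0x$ with probability at most $e^{-x}$. Take $x=C\zeta L$ and a union bound over the lattice points and a $1/2$-net of directions. Except with probability $e^{-\zeta L}/16$, every candidate satisfies
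$$\|S'\|\le C\zeta\sqrt{L\mathcal J/\bar\lambda}.$$
By (5), $h^2\mathcal J\ge c\zeta^2\Gamma$, and so $r^2\mathcal J\ge cA\zeta^2L/(K^2\bar\lambda)$. For large $A$, it follows that $\|S'\|\le0.01\,r\mathcal J$.

*Denominator.* For every candidate, $D$ is within a factor $1\pm\eta$ of the sum of $(\psi_i^\circ)'(w_{it})$ over the second blocks. These terms are independent, lie in $[0,4/h^2]$, and have total mean $\mathcal J$. By Chernoff's bound, $|D/\mathcal J-1|\le0.02$ except with probability $2e^{-ch^2\mathcal J}\le e^{-\zeta L}/16$.

Together, these bounds give $\|\vartheta+S/D-\bar\vartheta\|\le(0.03+0.02)r/0.98\le0.06\,r$. ∎

### E. Proof of Theorem 1

*Part (a).* Let $W_i=\sum_t\phi_{it}(z_{it}^0)^\top$. By (1) and Proposition 1, with probability at least $1-\delta$ we have $\|W_i-n_iI\|\le n_i/200$ for all $i$. On this event, $\|(\sum_iW_i)^{-1}\|\le1/(0.995N)$ and
$$\theta^0-\theta_{i'}=\Big(\sum_i(\theta_i-\theta_{i'})W_i+\sum_{i,t}w_{it}(z^0_{it})^\top\Big)\Big(\sum_iW_i\Big)^{-1}.$$
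The first sum has norm at most $1.005N\epsilon$.

The weights are adapted and always satisfy $\sum_{i,t}z_{it}^0(z^0_{it})^\top\preceq72NI/\lambda$. So each bilinear form of the second sum in fixed unit vectors is sub-Gaussian with variance proxy $72\sigma^2N/\lambda$. Two $1/4$-nets show that, with probability at least $1-\delta$, this sum has norm at most
$$24\sigma\sqrt{(N/\lambda)\big((n_x+n_\phi)\log9+\log(1/\delta)\big)} .$$
Hence $\|\theta^0-\theta_i\|\le r_0/4+1.02\epsilon$ for all $i$. Since $\|\hat\theta-\theta^0\|\le r_0/4$, part (a) follows.

*Part (b).* The two events above, (4) and (5) hold together with probability at least $1-4\delta$. Fix a row $j$, and let $\mathcal I'=\sum_{\text{lists}}\sum_{k\in\mathcal K}k/g_k^2$. For each list, monotonicity of $d_P$ gives
$$m\int_{0.4k/m}^{0.8k/m}\frac{d_P(v)^2}{v^2}\,dv\le\frac{1.25\,k}{g_k^2}.$$
These intervals cover $[0.4\Gamma/m,1/20]$, so $\mathcal I_j\le4\mathcal I'$. Define
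$$r_*=\max\Big\{4\epsilon,\ 2^{-R}r_0,\ \frac{\sqrt{\Gamma/\mathcal I'}}{K\kappa b}\Big\},\qquad h_*=K\kappa br_* .$$
The third entry of the maximum is at most $C\sqrt{L/(\bar\lambda\mathcal I_j)}$.

We next show that $H_j$ grows above $h_*$. Let $h\ge2^lh_*$ with $l\ge0$, and let $h'=2^{l/2}h_*$. If every $g_k\ge h'$, then $H_j(h)\ge h'^2\mathcal I'\ge2^l\Gamma$. Otherwise some list has $g_{k_0}<h'$. Since $g_k/k$ is nonincreasing, that list has $g_k\le h$ at all its ranks in $[k_0,2^{l/2}k_0]$, and $H_j(h)$ is at least the largest such rank. In both cases $H_j(h)\ge\zeta_l^2\Gamma$, where
$$\zeta_l=\max\big\{1,\min\{2^{(l-2)/4},\zeta_\infty\}\big\},\qquad \zeta_\infty^2=\frac{\min_in_i}{48\Gamma}.$$

Number the stages with $r\ge r_*$ backwards as $l=0,1,\dots$, so that stage $l$ has $h\ge2^lh_*$. Condition (2) gives $\zeta_\infty L\ge L+\log R$. The exceptional events of Proposition 3 at these stages thus have total probability at most
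$$\frac18\Big(\sum_{l\ge0}e^{-L\max\{1,\,2^{(l-2)/4}\}}+Re^{-\zeta_\infty L}\Big)\le e^{-L}\le\frac\delta{n_x}.$$
Exclude them for every row.

Suppose $r_0\ge r_*$. The initial candidate is within $r_0/2+1.02\epsilon\le r_0$ of every client's row. If a stage with $r\ge r_*$ starts within $r$ of every row, Proposition 3 gives $\|S/D\|\le1.06r$, so the step is not shortened. The next candidate is then within
$$\epsilon+0.06r+r/8\le r/2$$
of every row. By induction, the candidate after these stages is within $r_*$ of every row. If instead $r_0<r_*$, the initial candidate already has this property.

Each remaining stage has $r<r_*$ and moves the candidate by at most $2r+r/8$. The final row error is therefore at most $6r_*$. Summing squares over rows gives the bound in (b) for $\tilde\theta$. Finally,
$$\|\hat\theta-\tilde\theta\|=\big(\|\tilde\theta-\theta^0\|-r_0/4\big)_+\le\|\tilde\theta-\theta_i\|+1.02\epsilon ,$$
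so the bound also holds for $\hat\theta$. ∎

### F. Proof of Theorem 2

Let $f$, $F$ and $Q$ be the density, distribution function and quantile function of $P$. Put $G=f\circ Q$. Its derivative $(\log f)'\circ Q$ is nonincreasing, so $G$ is concave. It is also symmetric about $1/2$. On $(0,1/2]$, therefore, $G$ is nondecreasing, $G(v)/v$ is nonincreasing, and $0\le G'(v)\le G(v)/v$ almost everywhere.

Let $\Psi(\tau)=\int_\tau^{1/20}G(v)^2v^{-2}dv$. Using $Q'=1/G$, and taking $v'=2v$ for the upper bound, we get
$$G(v)\le d_P(v)\le4G(v)\quad(v\le1/4),\qquad 2\Psi(\tau)\le I(P,\tau)\le32\Psi(\tau).\tag{9}$$
For $\tau'\le\tau\le1/40$, monotonicity of $G$ also gives
$$\frac{G(\tau)^2}\tau\le2\Psi(\tau),\qquad \Psi(\tau')\le\Psi(\tau)+\frac{G(\tau)^2}{\tau'}\le\frac{3\tau}{\tau'}\Psi(\tau).\tag{10}$$

*Part (a).* By (2), $2\Gamma\tau_*\le1/40$. If $\nu\ge1/n$, then $\tau_*=1/n$, and the local terms give $\mathcal I_j\ge N\Psi(2\Gamma\tau_*)/8$.

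If $\nu<1/n$, then $2\Gamma\tau_*\ge\max\{2\nu,2\Gamma/N\}$. The mixture $\bar P_j$ is within Kolmogorov distance $\nu$ of $P$. For $2\Gamma\tau_*\le v\le1/20$ and $v<v'\le1/2$, its quantile function thus satisfies
$$\bar Q(v')-\bar Q(v)\le Q(v'+\nu)-Q(v-\nu)\le\frac{v'}{G(v/2)}\le\frac{2v'}{G(v)} .$$
So $d_{\bar P_j}(v)\ge G(v)/2$, and the pooled term gives $\mathcal I_j\ge N\Psi(2\Gamma\tau_*)/4$.

In both cases (9) and (10) give $\mathcal I_j\ge cN\,I(P,\tau_*)/\Gamma$. Now apply Theorem 1(b), using $\sqrt{L\Gamma/\bar\lambda}\le C\kappa^3L/b$.

*Part (b).* Two client parameters at distance $\min\{\epsilon,\varrho\}$ force an error of at least half that distance. It remains to prove the bound $c\min\{\varrho,\mathcal E\}$ with identical parameters. We use Le Cam's two-point method, mixing over the noise laws.

*The noise laws.* Let $V(x)=F(-|x|)$, which is uniform on $[0,1/2]$ under $P$. Let $\tau=\tau_*/100$. For $0\le\beta\le\tau$, let $P_\beta$ be $P$ conditioned on $V>\beta$. This law is symmetric and log-concave, and its Kolmogorov distance from $P$ is $\beta$. Its density at quantile $v\le1/2$ is
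$$G\big(\beta+(1-2\beta)v\big)/(1-2\beta)\ge G(v).$$
By (9), $P_\beta\in\mathcal C(P,\beta)$.

Give client $i$ independent disturbance coordinates, the first with law $P_{\beta_i}$ and the others with law $P$. Every such joint law dominates the restriction of $P^{\otimes n_x}$ to $[Q(1/4),Q(3/4)]^{n_x}$. The proof of Lemma 1 therefore gives common excitation constants. Draw the $\beta_i$ independently with density
$$Z^{-1}\,2\beta\,\tau^{-2}(1-2\beta)^n\quad\text{on }[0,\tau].$$
The normalizing constant satisfies $Z\ge(1-2\tau)^n\ge0.98$.

*The two hypotheses.* Let $\theta^\circ$ be the center of the ball. Let $\Delta$ vanish outside its first row, with $\|\Delta\|\le\varrho$, and put $a=b\|\Delta\|$. For $y\in[0,1]$, give every client the parameter $\theta^\circ+y\Delta$.

Let $\mathsf p_y$ be the density of one client's data when the noise is not truncated. It depends on $y$ only through $\prod_tf(e_t)$, where the first-coordinate residuals are $e_t=e_t(0)-ya_t$ and $a_t=(\Delta\phi_t)_1$. Integrating out $\beta_i$ gives the density
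$$\mathsf q_y=Z^{-1}\mathsf p_y\chi^2,\qquad \chi=\min\big\{1,\ \min_tV(e_t)/\tau\big\}.$$

For fixed data, $y\mapsto\sqrt{\mathsf q_y}$ is locally Lipschitz on the interval where all residuals are interior to the support, and it is zero elsewhere. It is continuous at the ends of this interval, because $f$ is bounded and $\chi\to0$ there. Cauchy–Schwarz and Fubini give
$$\int(\sqrt{\mathsf q_1}-\sqrt{\mathsf q_0})^2\le\frac1Z\int_0^1\mathbb E_{\mathsf p_y}\Big(\partial_y\chi-\frac\chi2\sum_ta_t\frac{f'}f(e_t)\Big)^2dy .\tag{11}$$

*Bounding (11).* Under $\mathsf p_y$, the $e_t$ are i.i.d. with law $P$. Each $a_t$ is determined before $e_t$ is drawn, and $|a_t|\le a$. With $V_t=V(e_t)$, we have $|f'/f|(e_t)\le G(V_t)/V_t$. We split the sum at $V_t=\tau$.

The function $(f'/f)\mathbf 1\{V>\tau\}$ is odd and bounded, so the terms with $V_t>\tau$ form a martingale sum. Its second moment is at most
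$$2na^2\int_\tau^{1/2}G(v)^2v^{-2}dv\le Cna^2\Psi(\tau),$$
where we used that $G(v)/v$ is nonincreasing. Multiplying by $\chi\le1$ cannot increase this moment.

Let $B$ be the number of indices with $V_t\le\tau$. For each of them, $\chi\le V_t/\tau$, so $\chi|f'/f|(e_t)\le G(\tau)/\tau$. Also $|\partial_y\chi|\le aG(\tau)B/\tau$ almost everywhere. Since $B$ is binomial with parameters $n$ and $2\tau$, we have $\mathbb EB^2\le3n\tau$. By (10), these terms contribute at most $Cna^2G(\tau)^2/\tau\le Cna^2\Psi(\tau)$.

*Conclusion.* Squared Hellinger distance is subadditive over independent clients. By (9)–(11), its value between the fleet mixtures at $y=0$ and $y=1$ is at most
$$CNa^2I(P,\tau_*)=C\|\Delta\|^2/\mathcal E^2 .$$
Choose $\|\Delta\|=\min\{\varrho,c\mathcal E\}$, with $c$ small enough that the total variation distance is at most $1/4$.

If $\nu\ge1/N$, then $\tau\le\nu$, so every fleet in the mixtures is admissible. If $\nu<1/N$, use the two untruncated fleets instead. Each is within total variation $2N\tau=1/50$ of its mixture, so they are within $0.29$ of each other.

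In either case, every test between the two hypotheses has average error greater than $1/3$. Hence, on some admissible fleet, the estimator has error at least $\|\Delta\|/2$ with probability at least $1/3$. ∎
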